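# How much does a locally selected change point bias a two-sample test?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A change point can be located by maximising a local score and then tested by comparing the observations on its two sides. We determine the resulting selection bias for exchangeable data, with no condition on the distribution, the dimension, the score or the two-sample statistic. Let $n$ be the sample size and $b$ the bandwidth of the score. Once the $4b-2$ observations nearest to the selected point are set aside, the rest are split uniformly at random up to an error of order $\sqrt{b/n}$ in total variation. This order is sharp. Every two-sample permutation test is therefore asymptotically valid without adjustment, also within binary segmentation. If nothing is set aside, the bias is asymptotically that of planting one observation on one side. This gives the exact worst-case limiting size of the unadjusted test. At nominal level 5% it is 20.0% in general and 16.6% for time-reversible scores. The latter value is attained by the high dimensional test of Drikvandi and Modarres under their assumptions.

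**Keywords:** *Binary segmentation; Difference distance matrix; Moving sum; Permutation test; Post-selection inference.*

## 1. Introduction

Change point analysis usually involves locating a candidate change and then deciding whether it is real. When the same data serve both purposes, the two segments being compared have been chosen to look different, and a standard two-sample test may reject too often.

Drikvandi and Modarres (2025) combine the two steps in an unusual way. Their estimate maximises the column means of a difference distance matrix, and each column measures the jump between just two consecutive observations. Their test compares everything before the estimate with everything after it, permuting the data while the location is held fixed. The selection is thus local and the test is global. This suggests asking for the null distribution of the split itself. In combinatorial terms, we cut a uniformly random Hamiltonian path of an arbitrarily weighted complete graph at its heaviest edge. How far is the resulting bipartition from a uniformly random one? We answer this question, and its analogue for moving window detectors such as those of Niu and Zhang (2012) and Eichinger and Kirch (2018).

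Existing work on inference after detection corrects for the selection. Under the global null hypothesis, one can repeat the whole scan on each permuted sample (e.g., Chen and Zhang, 2015). Hyun et al. (2021), Jewell et al. (2022) and Carrington and Fearnhead (2023) condition on the selection event in Gaussian mean models. Jia et al. (2024) and Peng et al. (2026) calibrate against a maximum over candidate locations. Dharamshi et al. (2026) add external noise before selecting. Wei et al. (2026) re-evaluate the detector after local permutations. Ouerfelli et al. (2026) either split the sample or require rejection over a grid of segment boundaries, and they point out that trimming around an estimate leaves a selection effect. Many of these methods cover global detectors, which we do not consider.

For independent data, an alarm determined by a short stretch of observations is independent of the observations elsewhere. A Gaussian version of this idea appears in the preprint *Where to check an AI alarm* (2026). It does not apply to a maximiser, which constrains every window of the sequence. Moreover, the score of Drikvandi and Modarres depends on the entire sample. We are not aware of an earlier distribution-free bound on the bias in this setting.

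Our results are as follows.

i) After $O(b)$ observations are set aside, the bias is $O(\sqrt{b/n})$ uniformly over distributions, scores and tests. This rate is sharp. Asymptotically, no raised threshold, sample splitting or repeated detection is needed.

ii) Without trimming, the split is asymptotically a uniform split with one planted observation. This yields the exact worst-case size for every bandwidth $b=o(n)$.

iii) The permutation test of Drikvandi and Modarres attains the worst case for reversible scores. Setting aside two observations makes it asymptotically valid for all exchangeable data.

iv) The upper bound in i) holds at every fixed depth of binary segmentation, with scores recomputed on each segment and with true changes elsewhere in the data.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They are absolute unless a dependence is indicated. We write $I(\cdot)$ for the indicator function and $d_{TV}$ for total variation distance.

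## 2. Methodology

Let $X_1,\dots,X_n$ take values in a standard Borel space, for instance $\mathbb R^p$ with arbitrary $p$. The null hypothesis $H_0$ is that the sequence is exchangeable. We attach an independent uniform mark to each observation and regard it as part of the observation. The observations are then distinct, and we write $\mathcal X$ for the unordered sample.

A *score* of bandwidth $b\ge1$ is any measurable real function $\psi$ of $2b$ ordered observations. It may also depend on $\mathcal X$ in any way. Put
$$S_j=\psi(X_{j-b},\dots,X_{j+b-1}).$$
Ties between scores are broken by the sum of the marks in the window. The score is *reversible* if reversing its $2b$ arguments does not change it.

Put $h=2b-1$. For $h+1\le j\le n-h+1$, the *core* at $j$ is
$$W_j=(X_{j-h},\dots,X_{j+h-1}).$$
We call $j$ a *peak* if $S_j$ beats $S_{j'}$ whenever $0<|j-j'|<b$. Given $\mathcal X$, this is a property of $W_j$ alone. The estimate $\hat\tau$ is the highest peak. When $b=1$, every $j\ge2$ is a peak and $\hat\tau$ simply maximises $S_j$. The full and trimmed left samples are the sets
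$$A=\{X_1,\dots,X_{\hat\tau-1}\},\qquad A^\circ=\{X_1,\dots,X_{\hat\tau-h-1}\}.$$
If there is no peak, we put $A=\emptyset$ and perform no test.

The method of Drikvandi and Modarres fits this framework. With $D_{ij}=p^{-1/2}\|X_i-X_j\|_2$, they use
$$d_{ij}=\frac1{n-2}\sum_{l\ne i,j}|D_{il}-D_{jl}|,\qquad S_j=\frac1n\sum_{i=1}^n|d_{ij}-d_{i,j-1}|.\tag{1}$$
The dissimilarity $d_{ij}$ was also studied by Sarkar and Ghosh (2020). The score in (1) is reversible and has $b=1$. Identifying observations with their indices, the test statistic is
$$T(A)=\frac1{n|A|(n-|A|)}\sum_{i=1}^n\sum_{j\in A}\sum_{j'\notin A}(d_{ij}-d_{ij'})^2.\tag{2}$$

By a *level $\alpha$ permutation test* on a pooled sample we mean a rejection probability $\varphi$, defined on its subsets, whose average over the subsets of each fixed size is at most $\alpha$. It may depend on $\mathcal X$. Rank tests with their usual tables are included. The *naive* procedure rejects with probability $\varphi(A)$. The trimmed procedure is as follows.

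> **Algorithm 1: Trimmed test for a single change point**
>
> Step 1: Find the highest peak $\hat\tau$.
>
> Step 2: Set aside its core $W_{\hat\tau}$.
>
> Step 3: Compare the two remaining samples by any level $\alpha$ permutation test, as though the split had been fixed in advance.

For the score (1), Step 2 removes only $X_{\hat\tau-1}$ and $X_{\hat\tau}$. If the data have one change and it falls within the core, each retained sample lies entirely on one side of it.

## 3. Multiple change point detection

For several change points we use binary segmentation. On an interval $J$ we allow a new score $\psi_J$ of bandwidth $b$, which may depend on $J$, on $\mathcal X$ and on the unordered contents of $J$. This covers recomputing (1) on each segment. The peaks of $J$ are defined using $\psi_J$, among the locations whose cores lie in $J$.

> **Algorithm 2: Trimmed binary segmentation**
>
> Step 1: Start with $J=\{1,\dots,n\}$.
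>
> Step 2: Stop this branch if $J$ has no peak or is shorter than a minimum length $m$. Otherwise apply Algorithm 1 to $J$.
>
> Step 3: If the test rejects, report the peak and apply Step 2 to the two intervals that remain after removing its core.

We call an interval *homogeneous* if permuting its positions preserves the law of the whole sequence. A rejection on a homogeneous interval is a false detection. Nothing is assumed about the data outside that interval.

## 4. Asymptotic results

All proofs are in Appendix A. Let $\mathcal G=\sigma(\mathcal X,\hat\tau,W_{\hat\tau})$. We measure the bias of the trimmed split by
$$\beta=d_{TV}\big(\mathcal L(A^\circ\mid\mathcal G),\ \mathcal U\big),\tag{3}$$
where $\mathcal U$ is uniform on the subsets of $\mathcal X\setminus W_{\hat\tau}$ of size $\hat\tau-h-1$. We put $\beta=0$ if there is no peak.

**Theorem 1.** *Under $H_0$, for every $n$, every $b$ and every score,*
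$$E\beta\le C\sqrt{b/n}.$$

Given $\mathcal G$, Algorithm 1 rejects with probability at most $\alpha+\beta$. Its size is therefore at most $\alpha+C\sqrt{b/n}$. The theorem concerns the unordered contents of the two sides. Their internal order can remain far from uniform, because neither side contains a higher peak.

The next theorem shows that the rate cannot be improved.

**Theorem 2.** *For every $b$ and every $n\ge Cb$, there is a score for which $E\beta\ge c\sqrt{b/n}$ under $H_0$.*

We now turn to the naive procedure. For $x\in\mathcal X$, let $Q_x^-$ be the law of the following random set: choose $k$ uniformly from $\{1,\dots,n\}$, and then choose uniformly a $k$-subset of $\mathcal X$ containing $x$. Let $Q_x^+$ be the law of its complement. These laws plant $x$ on the left and on the right, respectively.

**Theorem 3.** *Under $H_0$, for every score and almost every $\mathcal X$, there are nonnegative weights $\pi_x^\pm$ with total mass one such that*
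$$d_{TV}\Big(\mathcal L(A\mid\mathcal X),\ \sum_{x\in\mathcal X}\big(\pi_x^-Q_x^-+\pi_x^+Q_x^+\big)\Big)\le C(b/n)^{1/5}.$$
*If the score is reversible, one may take $\pi_x^-=\pi_x^+$.*

Thus a scan with any bandwidth $b=o(n)$ can in effect place only one observation on a chosen side. To state the consequence for tests, define for $0<\alpha\le1/2$
$$\Psi_0(\alpha)=\alpha\log\frac e\alpha,\qquad \Psi(\alpha)=\alpha\log\frac1{2\alpha}+2\alpha+(1-\alpha)\log(1-\alpha).\tag{4}$$

**Corollary 1.** *Under $H_0$, every naive level $\alpha$ permutation test has size at most $\Psi_0(\alpha)+C(b/n)^{1/5}$. For reversible scores, $\Psi_0$ may be replaced by $\Psi$. For every sequence $b=o(n)$, both bounds are attained in the limit by suitable scores and tests.*

The reversible worst case occurs for the statistics (1) and (2) themselves. Let $p=n^2$ and
$$X_i=(1+Y_i)V_i,\qquad Y_i=\exp\big(-n\sqrt{\log n}\,E_i\big),\tag{5}$$
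where the $V_i$ are uniform on $\{-1,1\}^p$, the $E_i$ are standard exponential, and all these variables are independent. The observations are i.i.d., and their coordinates are centred and bounded by 2. The coordinate variances tend to 1, and the covariance of two squared coordinates is $\mathrm{Var}\{(1+Y_1)^2\}\to0$. Hence Assumptions (A1)–(A3) of Drikvandi and Modarres hold for this triangular array.

**Theorem 4.** *For the data (5) and the score (1), let $p_{\rm perm}$ be the proportion of subsets $A'$ with $|A'|=|A|$ for which $T(A')>T(A)$. Then, for $0<\alpha\le1/2$,*
$$\liminf_{n\to\infty}P(p_{\rm perm}\le\alpha)\ge\Psi(\alpha).$$
*If ties in the permutation distribution are broken at random, the size converges to $\Psi(\alpha)$.*

**Remark.** Here $p_{\rm perm}$ is the p-value of Drikvandi and Modarres with all permutations used. Theorem 4 shows that the validity statement in their Theorem 10(b) needs a further condition. The mechanism is that one observation has a slightly larger norm than the others. The estimate falls next to it, so it lands on the shorter side half of the time. Permutations put it there less often, and (2) is largest when it is there.

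Finally, consider the recursion of Section 3, continued regardless of the outcomes of the tests. Fix a sequence of $s\ge0$ choices between left and right, and let $\hat J$ be the interval reached by following them. Let $\mathcal G$ be generated by $\mathcal X$, the $s+1$ selected locations up to and including the one in $\hat J$, the core selected in $\hat J$, and the ordered observations outside $\hat J$. Define $\beta$ as in (3) for the trimmed split of $\hat J$, with $\beta=0$ if a required peak does not exist.

**Theorem 5.** *For every $m\ge1$,*
$$E\big[\beta\, I(\hat J\text{ is homogeneous and }|\hat J|\ge m)\big]\le C_s\sqrt{b/m}.$$

Let $\Omega$ be the event that Algorithm 2 tests $\hat J$ and that $\hat J$ is homogeneous. The earlier decisions depend only on $\mathcal G$ and on any auxiliary randomisation. The probability of a false detection at this node is therefore at most $\alpha P(\Omega)+C_s\sqrt{b/m}$.

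## 5. Numerical results

Table 1 evaluates the limits in (4); it involves no simulation. For any reversible local score, a naive test run at level 1% has limiting size below 5%.

Table 1: Worst-case limiting size when $b=o(n)$.

| Nominal level | Naive, any score | Naive, reversible score | Algorithm 1 |
|---|---|---|---|
| 0.001 | 0.0079 | 0.0072 | 0.001 |
| 0.01 | 0.0561 | 0.0492 | 0.01 |
| 0.05 | 0.1998 | 0.1664 | 0.05 |
| 0.10 | 0.3303 | 0.2661 | 0.10 |

## 6. Concluding remarks

We have shown that a local scan asymptotically biases a split as one planted observation would, and that removing the selected core removes this bias at the sharp rate $\sqrt{b/n}$. The bounds do not involve the dimension, but they need $n/b$ to be large. We have not optimised the constants, and we do not claim that the exponent $1/5$ is sharp. For very short sequences, repeating the scan on each permutation remains the appropriate test of the global null hypothesis. Our results do not cover serial dependence within a tested segment, or testing some coordinates while others change.

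## Appendix A: Technical proofs

After conditioning on $\mathcal X$, we call the observations *items*. Put $\ell=2h=4b-2$. A *word* is an ordered tuple of $\ell$ distinct items. It *occurs* if it appears in consecutive positions.

### Appendix A.1: Avoiding words hardly affects a split

The first lemma is a block form of an inequality of Carlen et al. (2006); see also Barthe et al. (2011). We include a short proof.

**Lemma 1.** *Arrange finitely many items in uniformly random order. If $f_1,\dots,f_q\ge0$ depend on the arrangement in disjoint sets of positions, then $E\prod_if_i\le\prod_i(Ef_i^2)^{1/2}$.*

*Proof.* For a transposition $\sigma$ of two items, put $\tilde f_i=\{(f_i^2+f_i^2\circ\sigma)/2\}^{1/2}$. This function depends on the same positions as $f_i$ and has the same second moment. For a given arrangement, $\sigma$ changes at most two of the $f_i$. The Cauchy–Schwarz inequality therefore gives
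$$\tfrac12\Big(\prod_if_i+\prod_if_i\circ\sigma\Big)\le\prod_i\tilde f_i .$$
So replacing each $f_i$ by $\tilde f_i$ does not decrease $E\prod_if_i$. Cycle through all transpositions repeatedly. Each $f_i^2$ undergoes cyclic orthogonal projections in a finite dimensional space, and converges to the constant $Ef_i^2$. ∎

**Lemma 2.** *Let $\theta_1,\dots,\theta_M$ be independent and uniform on $[0,1]$. Fix $t\in(0,1)$ and put $\xi_x=I(\theta_x<t)$. Take disjoint subintervals of length $1/r$, none containing $t$, whose union has a complement $I_0$ of measure at most $3/r$. Let each permutation $\sigma$ of these intervals act by translations, fixing $I_0$. If $G$ is bounded and $G(\sigma\theta_1,\dots,\sigma\theta_M)=G(\theta_1,\dots,\theta_M)$ almost surely for every $\sigma$, then*
$$\mathrm{Var}\,E(G\mid\xi)\le\frac{4\,EG^2}{r\,t(1-t)}.$$

*Proof.* Let $\phi\in L^2[0,1]$ have integral zero. Then
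$$E\{E(\phi(\theta_1)\mid\xi_1)^2\}=\Big(\int_0^t\phi\Big)^2\Big/\{t(1-t)\}.$$
Let $c_i$ be the integrals of $\phi$ over the intervals. They satisfy $\sum_ic_i=-\int_{I_0}\phi$ and $\sum_ic_i^2\le\|\phi\|_2^2/r$.

For uniform $\sigma$, the variable $\int_0^t\phi\circ\sigma$ is $\int_{I_0\cap[0,t]}\phi$ plus the sum of a simple random sample of the $c_i$. If $\vartheta$ is the sampling fraction, its mean is $\int_{I_0}\phi(u)\{I(u<t)-\vartheta\}\,du$, whose square is at most $3\|\phi\|_2^2/r$. Its variance is at most $\sum_ic_i^2$. Hence
$$E_\sigma E\{E(\phi(\sigma\theta_1)\mid\xi_1)^2\}\le\frac{4\|\phi\|_2^2}{r\,t(1-t)}.\tag{A.1}$$

Now put $G_x=E(G\mid\theta_{\le x})-E(G\mid\theta_{<x})$. The variables $E(G_x\mid\xi)$ are martingale differences, so
$$\mathrm{Var}\,E(G\mid\xi)=\sum_xE\{E(G_x\mid\xi)^2\}\le\sum_xE\{E(G_x\mid\theta_{<x},\xi_x)^2\}.$$
Each $G_x$ inherits the invariance of $G$, and $\sigma$ preserves the law of $\theta_{<x}$. The last summand is therefore unchanged when $G_x(\theta_{<x},\theta_x)$ is replaced by $G_x(\theta_{<x},\sigma\theta_x)$. Average over $\sigma$, apply (A.1) to $\phi=G_x(\theta_{<x},\cdot)$, and use $\sum_xEG_x^2\le EG^2$. ∎

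**Proposition 1.** *Let a sequence of distinct items be fixed outside an interval $J$ of length $m\ge100\ell$. Let its order on $J$ be uniform, conditioned on the occurrence of a given word $w$ of items of $J$. Let $A^\circ$ be the set of items of $J$ that precede $w$.*

*Let $N$ count the occurrences, in the whole sequence, of words from a family $\mathcal H$, and put $\lambda=EN$. Suppose that at most $\kappa$ such occurrences can start in any $\ell$ consecutive positions. If $|g|\le1$ and $g$ has average zero over the possible sets $A^\circ$ of each size, then*
$$\big|E\{g(A^\circ)I(N=0)\}\big|\le C_\kappa\sqrt{\ell/m}\;e^{-c_\kappa\lambda}.$$

*Proof.* Constants in this proof may depend on $\kappa$, and "occurrence" refers to $\mathcal H$. We may assume that no occurrence lies wholly outside $J$, since otherwise $N\ge1$ always.

Call the $M=m-\ell$ items of $J$ outside $w$ *free*. Generate the order by giving the free items independent uniform times $\theta_x\in[0,1]$, and giving all items of $w$ one further independent uniform time $t$. Items to the left and right of $J$ receive times 0 and 1. Then $A^\circ=\{x:\theta_x<t\}$ and $E(g\mid t)=0$.

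A set $\Gamma\subset\mathbb R$ *cuts* an occurrence if it has a point strictly between the times of its first and last items. Let $F[\Gamma]$ be the indicator that $\Gamma$ cuts every occurrence. It is increasing in $\Gamma$, and $F[\emptyset]=I(N=0)$.

Let $R$ be the largest power of two not exceeding $M/(24\ell)$. For $r=1,2,4,\dots,R$, put $\Gamma_r=U_r+\mathbb Z/r$, with independent uniform shifts $U_r$. We telescope along the list
$$\emptyset,\ \ \Gamma_1,\ \ \Gamma_1\cup\Gamma_2,\ \ \Gamma_2,\ \ \Gamma_2\cup\Gamma_4,\ \ \Gamma_4,\ \dots,\ \Gamma_R.\tag{A.2}$$

*Step 1: a tail bound.* Fix $\Gamma$ with at most $2R$ points in $(0,1)$. Condition on $t$ and on the unordered set of times. The free items are then uniformly arranged in the free positions, which $w$ and $\Gamma$ divide into at most $4R$ runs. These runs contain at least $M/(2\ell)-4R\ge M/(3\ell)$ disjoint stretches of length $2\ell$. If $F[\Gamma]=1$, no stretch contains an occurrence.

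Let $\rho$ be the proportion of words of free items that belong to $\mathcal H$. The number of occurrences starting in the first $\ell$ positions of a stretch has mean $\ell\rho$ and is at most $\kappa$. It is thus positive with probability at least $\ell\rho/\kappa$. Lemma 1 gives $EF[\Gamma]\le\exp\{-M\rho/(6\kappa)\}$.

At most $4\kappa$ occurrences meet $w$ or cross an end of $J$, so $\lambda\le M\rho+4\kappa$. Therefore
$$EF[\Gamma]\le Ce^{-c\lambda}.\tag{A.3}$$

*Step 2: the increments are small.* Let $(\Gamma,\Gamma')$ be $(\Gamma_r,\Gamma_{2r})$ or $(\Gamma_{2r},\Gamma_r)$ with $2r\le R$, or else $(\emptyset,\Gamma_1)$ with $r=1$. Fix $\Gamma$, and average over $\Gamma'$ only to define
$$Z=E_{\Gamma'}\big(F[\Gamma\cup\Gamma']-F[\Gamma]\big)\in[0,1].$$
If $Z>0$, some occurrence is not cut by $\Gamma$. The probability that $\Gamma'$ cuts it is at most $2r$ times its span in time. Hence $Z^4$ is at most $(2r)^4$ times the sum of the fourth powers of the spans of all occurrences.

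Each span is a sum of fewer than $\ell$ uniform spacings, and the spacings are independent of the order. Given the order, each span therefore has fourth moment at most $C(\ell/M)^4$. It follows that $EZ^4\le C\lambda(r\ell/M)^4$. Also $EZ^4\le Ce^{-c\lambda}$ by (A.3). The geometric mean of these bounds, with weights $3/4$ and $1/4$, gives
$$\|Z\|_4\le C(r\ell/M)^{3/4}e^{-c\lambda}.\tag{A.4}$$

*Step 3: symmetry.* If $\Gamma\ne\emptyset$, it contains a translate of $\mathbb Z/r$. Take the cells of this translate that lie in $[0,1]$ and do not contain $t$. If $\Gamma=\emptyset$, take no cells. In either case the remainder has measure at most $3/r$.

Both $\Gamma$ and $\Gamma\cup\Gamma'$ have period $1/r$. Permuting the chosen cells therefore only permutes the strings into which either set cuts the sequence. Since $F$ indicates that none of these strings contains an occurrence, $Z$ is invariant. Lemma 2 and $E(g\mid t)=0$ give
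$$|E(gZ\mid t)|\le2\{r\,t(1-t)\}^{-1/2}E(Z^2\mid t)^{1/2}.$$
The function $\{t(1-t)\}^{-1/2}$ belongs to $L^{4/3}[0,1]$. By Hölder's inequality and (A.4),
$$|E(gZ)|\le Cr^{-1/2}\|Z\|_4\le Cr^{1/4}(\ell/M)^{3/4}e^{-c\lambda}.$$
The same argument applied to $F[\Gamma_R]$, with (A.3) in place of (A.4), gives $|E(gF[\Gamma_R])|\le CR^{-1/2}e^{-c\lambda}$.

Sum these bounds along (A.2). The sum over $r$ is geometric, and $R$ is of order $M/\ell$. This proves the proposition. ∎

### Appendix A.2: Proof of Theorems 1 and 5

Theorem 1 is the case $s=0$, $m=n$ of Theorem 5. Since $\beta\le1$, we may assume $m\ge100\ell$.

Together with the given left and right choices, a deterministic list of locations $\mathbf j=(j_0,\dots,j_{s-1})$ determines intervals $\{1,\dots,n\}=J_0\supset\dots\supset J_s=J$. We consider only lists for which $J$ is homogeneous and $|J|\ge m$.

Let $\mathcal F_J$ be generated by $\mathcal X$ and the ordered observations outside $J$. Given $\mathcal F_J$, the order on $J$ is uniform. The functions $\psi_{J_0},\dots,\psi_{J_s}$ and the cores $w_i=W_{j_i}$, $i<s$, are $\mathcal F_J$-measurable. So is the event $B_{\mathbf j}$ that $j_i$ is a peak of $J_i$ for every $i<s$.

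Call a word an *$i$-peak word* if it consists of items of $J_i$ and its occurrence would be the core of a peak of $J_i$. For an $s$-peak word $w=w_s$, put $\mu(w)=P(w\text{ occurs}\mid\mathcal F_J)$. Let $\mathcal H$ be the union, over $0\le i\le s$, of the $i$-peak words whose score under $\psi_{J_i}$ beats that of $w_i$. Define $N$ and $\lambda$ as in Proposition 1.

The peaks of each $J_i$ are at least $b$ apart, so we may take $\kappa=4(s+1)$. On $B_{\mathbf j}$, the recursion selects $\mathbf j$ and then $w$ exactly when $w$ occurs and $N=0$.

For each value of $\mathcal F_J$, $\mathbf j$, $w$ and $|A^\circ|$, choose a family of subsets attaining the total variation distance $\beta$. Let $g$ be its indicator minus its uniform probability. The expectation in Theorem 5 then equals
$$E\sum_{\mathbf j}I(B_{\mathbf j})\sum_w\mu(w)\,E\{g(A^\circ)I(N=0)\mid\mathcal F_J,\ w\text{ occurs}\}.$$
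By Proposition 1, this is at most $C_s\sqrt{\ell/m}\int e^{-c_sx}\,\nu(dx)$, where
$$\nu[0,x]=E\sum_{\mathbf j}I(B_{\mathbf j})\sum_w\mu(w)I(\lambda\le x).$$

It remains to bound $\nu$. Let $x\ge1$ be an integer. If $\lambda\le x$, Markov's inequality shows that $N<2x$ with conditional probability at least $1/2$. Hence
$$\nu[0,x]\le2E\,\#\{(\mathbf j,w):B_{\mathbf j}\text{ holds},\ w\text{ occurs},\ N<2x\}.$$
For each counted pair, $w_i$ is the core of one of the $2x$ highest peaks of $J_i$, for every $i\le s$. Choosing these peaks in turn shows that any realised sequence has at most $(2x)^{s+1}$ such pairs. Thus $\nu[0,x]\le2(2x)^{s+1}$, and the integral is at most $C_s$. ∎

### Appendix A.3: Proof of Theorem 2

Use the ranks of the marks to designate two items $z_1,z_2$, and to colour $q=\lfloor n/(32b)\rfloor$ other items red. Put $S_j=1$ if $X_j=z_1$. Put $S_j=2$ if $X_j=z_2$ and none of its $b$ predecessors is red. Otherwise put $S_j=0$.

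Fix $j\in[n/3,2n/3]$. Fix a value $w$ of $W_j$ that places $z_1$ at position $j$, omits $z_2$, and contains at most $q/2$ red items. For large $n/b$, the disjoint events $\{W_j=w\}$ of this kind have total probability at least $1/4$. On each of them $j$ is a peak.

Given $W_j=w$, the set $B$ of the first $a=j-h-1$ items is uniform. Put $\phi(B)=P(\hat\tau=j\mid W_j=w,B)$. By Bayes' formula, the pair $(j,w)$ contributes
$$\tfrac12P(W_j=w)\,E|\phi(B)-E\phi(B)|\tag{A.5}$$
to $E\beta$.

The event $z_2\in B$ has probability at least $1/4$. Suppose it holds and $B$ has $x$ red items. With probability $1-O(b/n)$, the core around $z_2$ lies within the first $a$ positions. In that case $j$ loses exactly when the $b$ predecessors of $z_2$ include no red item. Therefore
$$\phi(B)=1-u(x)+O(b/n),\qquad u(x)=\binom{a-1-x}{b}\Big/\binom{a-1}{b}.$$
For $x\le q$ we have $u(x)\ge1-bx/(a-1)\ge7/8$, and so
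$$u(x)-u(x+1)=\frac{b\,u(x)}{a-1-x}\ge\frac bn.$$
Given $z_2\in B$, the count $x$ is hypergeometric with variance of order $n/b$. Two independent copies thus differ by at least $c\sqrt{n/b}$ in mean absolute value. Comparing two independent copies of $B$ gives
$$E|\phi(B)-E\phi(B)|\ge c\sqrt{b/n}-Cb/n.$$
Summing (A.5) proves the theorem. ∎

### Appendix A.4: Proof of Theorem 3

Condition on $\mathcal X$ and label the items $1,\dots,n$. Close the sequence into a circle, so that $S_j$ and $W_j$ are defined for all $j\in\mathbb Z/n\mathbb Z$. Write $w^-$ and $w^+$ for the sets of items in the two halves of a word $w$. For a function $g$ on $k$-subsets, let $P_kg(w)$ be its average over those that contain $w^-$ and avoid $w^+$. Let $\xi_x$ indicate that a subset contains $x$. Norms of functions are taken under uniform measure.

**Lemma 3.** *Let $0<\gamma\le1/2$, $\gamma n\le k\le(1-\gamma)n$ and $h\le\gamma n/100$. If $g$ is orthogonal to $1,\xi_1,\dots,\xi_n$ on the $k$-subsets, then*
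$$E\max_j\{P_kg(W_j)\}^2\le\frac{Ch}{\gamma^2n}\|g\|_2^2.$$

*Proof.* We use the following standard decomposition (Diaconis, 1988; Filmus, 2016). The functions on $k$-subsets form an orthogonal sum of pairwise non-isomorphic irreducible representations $\mathcal V_q$ of the symmetric group, for $0\le q\le\min(k,n-k)$. The affine functions form $\mathcal V_0\oplus\mathcal V_1$, and $\mathcal V_q$ contains
$$\chi_q=\prod_{l=1}^q(\xi_{2l-1}-\xi_{2l}).$$
Let $L$ be a linear map to functions of the arrangement that commutes with relabelling the items. By Schur's lemma, $L^*L$ is scalar on each $\mathcal V_q$. Hence
$$\|Lg\|_2\le\|g\|_2\max_{q\ge2}\frac{\|L\chi_q\|_2}{\|\chi_q\|_2}.\tag{A.6}$$

Take three consecutive arcs of length $h$. For $0\le i\le h/2$, let $G_i$ be $P_kg$ evaluated at the word starting at position $i+1$ of the first arc. Let $\mathcal F_i$ record the unordered contents of each arc and the first $i$ items of each arc. Then $G_i$ is $\mathcal F_i$-measurable. For $i+1\le h/2$, put $a_i=E(G_{i+1}-G_i\mid\mathcal F_i)$. Both maps $g\mapsto G_i$ and $g\mapsto a_i$ commute with relabelling.

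Take $g=\chi_q$. Then $|G_i|\le1$, and both $G_i$ and $a_i$ vanish unless the union of the arcs meets every pair $\{2l-1,2l\}$, $l\le q$. This event has probability at most $(6h/n)^q$ and is impossible if $q>3h$.

Moreover, $G_{i+1}=G_i$ unless the next item of some arc is one of $1,\dots,2q$. This has conditional probability at most $4q/h$, so $|a_i|\le8q/h$. Finally, for $q\le3h$, in falling factorial notation,
$$\|\chi_q\|_2^2=\frac{2^q(k)_q(n-k)_q}{(n)_{2q}}\ge(\gamma/4)^q.$$

Put $\eta=24h/(\gamma n)\le1/4$. For general $g$, (A.6) now yields
$$\|G_i\|_2\le\eta\|g\|_2,\qquad\|a_i\|_2\le\max_{q\ge2}\frac{8q}h\,\eta^{q/2}\|g\|_2=\frac{16\eta}h\|g\|_2.$$
Doob's inequality for the martingale $G_i-\sum_{l<i}a_l$ gives $E\max_iG_i^2\le C\eta^2\|g\|_2^2$. At most $3n/h$ such ranges of starting positions cover the circle. Summing over them proves the lemma. ∎

We now prove the theorem. Put $\epsilon=h/n$, which we may assume to be small, and $\gamma=\epsilon^{1/4}$. Let $\mathcal K=\{k:\gamma n\le k\le(1-\gamma)n\}$. Fix a function $g$ from the subsets of $\mathcal X$ to $[0,1]$.

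*Step 1: reduction to the core.* Let $j^*$ maximise the score on the circle, and put $W=W_{j^*}$. By rotation invariance, $j^*$ is uniform and independent of $W$. If $h\le j^*-1\le n-h$, then $\hat\tau=j^*$. This event has probability at least $1-2\epsilon$. Theorem 1, applied conditionally on $\mathcal X$, gives
$$Eg(A)=\frac1n\sum_{k\in\mathcal K}E\,P_kg(W)+O(\gamma).$$

*Step 2: reduction to linear functions.* On the $k$-subsets, write
$$g=\bar g_k+\sum_xc_{kx}\xi_x+g_k',$$
where $\sum_xc_{kx}=0$ and $g_k'$ is orthogonal to the affine functions. With $t=k/n$, the linear part has variance at least $t(1-t)\sum_xc_{kx}^2$. Hence $\sum_xc_{kx}^2\le1/\{t(1-t)\}$. Lemma 3 gives $E|P_kg_k'(W)|\le C\sqrt\epsilon/\gamma=C\gamma$.

Put $t_k=(k-h)/(n-2h)=t+O(\epsilon)$. The operator $P_k$ maps the linear part to
$$(1-t_k)\sum_{x\in w^-}c_{kx}-t_k\sum_{x\in w^+}c_{kx}.$$
Define
$$\bar g=\frac1n\sum_{k\in\mathcal K}\bar g_k,\qquad u_x^-=\frac1n\sum_{k\in\mathcal K}(1-t_k)c_{kx},\qquad u_x^+=-\frac1n\sum_{k\in\mathcal K}t_kc_{kx}.$$
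Both vectors $u^\pm$ have sum zero and Euclidean norm at most $C$, and
$$Eg(A)=\bar g+E\Big(\sum_{x\in W^-}u_x^-+\sum_{x\in W^+}u_x^+\Big)+O(\gamma).\tag{A.7}$$
The average of $g$ over the $k$-subsets containing $x$ is $\bar g_k+c_{kx}(n-k)/(n-1)$. Over those avoiding $x$ it is $\bar g_k-c_{kx}k/(n-1)$. Therefore the means of $g$ under the planted laws satisfy
$$Q_x^\pm g=\bar g+u_x^\pm+O(\gamma).\tag{A.8}$$

*Step 3: only one term matters.* Put $\delta=\epsilon^{4/15}$ and $v_x=|u_x^-|+|u_x^+|$. Call $x$ *heavy* if $v_x>\delta$. There are at most $C/\delta^2$ heavy items, and their values $v_x$ sum to at most $C/\delta$.

Let $u^*=\max_{x,\pm}u_x^\pm\ge0$. The heavy items contribute to the bracket in (A.7) at most $u^*$ plus the sum of $v_x$ over those heavy $x$ that have another heavy item within circular distance $2h$. The expectation of the latter sum is at most $C\epsilon\delta^{-3}=C\epsilon^{1/5}$.

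For the other items, take either of $u^\pm$, set its heavy coordinates to zero, and subtract the mean. Call the result $y$. Centring changes a sum of $h$ coordinates by at most $C\epsilon/\delta$. We have $|y_x|\le2\delta$ and $\sum_xy_x^2\le C$.

Let $\Sigma_i$ be the partial sums of $y$ along a fixed arc of length $2h$. Then $\Sigma_i/(n-i)$ is a martingale (Serfling, 1974). Expectations of convex functions of a sample sum are no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). The inequalities of Doob and Rosenthal thus give
$$E\max_{i\le2h}\Sigma_i^8\le C\,E\Sigma_{2h}^8\le C(\epsilon^4+\epsilon\delta^6).$$
Every half-core lies in one of $\lceil1/\epsilon\rceil$ fixed arcs of this length. The largest absolute sum of $y$ over a half-core therefore has expectation at most $C(\epsilon^3+\delta^6)^{1/8}\le C\epsilon^{1/5}$.

*Step 4: duality.* Combining Step 3 with (A.7) and (A.8), we obtain
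$$Eg(A)\le\max_{x,\pm}Q_x^\pm g+C\epsilon^{1/5}$$
for every $g$ with values in $[0,1]$. By the minimax theorem, there is one mixture $Q$ of the laws $Q_x^\pm$ such that $Eg(A)-Qg\le C\epsilon^{1/5}$ for all such $g$. This is the required bound in total variation.

If the score is reversible, reversing the sequence replaces $A$ by its complement whenever a peak exists. By Step 1 this has probability at least $1-2\epsilon$. The mixture with $\pi^-$ and $\pi^+$ exchanged therefore satisfies a bound of the same order, and so does the average of the two mixtures. ∎

### Appendix A.5: Proof of Corollary 1

Fix an item $x$ and put $t=k/n$. Let $a_k$ and $a_k'$ be the averages of $\varphi$ over the $k$-subsets containing and avoiding $x$. They lie in $[0,1]$ and satisfy $ta_k+(1-t)a_k'\le\alpha$. Hence
$$Q_x^-\varphi=\frac1n\sum_{k=1}^na_k\le\int_0^1\min(1,\alpha/t)\,dt=\Psi_0(\alpha).$$
The same bound holds for $Q_x^+$.

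For $t\le1/2$, the average $(a_k+a_k')/2$ is maximised by raising $a_k$ as far as possible before raising $a_k'$. The maximum is
$$\omega(t)=\begin{cases}1-\dfrac{1-\alpha}{2(1-t)},&0<t<\alpha,\\[2mm] \dfrac{\alpha}{2t},&\alpha\le t\le1/2.\end{cases}$$
For $t>1/2$ it is $\omega(1-t)$. In both cases it is attained by a test of exact level $\alpha$ that rejects first the splits with $x$ on the shorter side. Since $\omega$ is monotone and bounded,
$$\tfrac12(Q_x^-+Q_x^+)\varphi\le2\int_0^{1/2}\omega(t)\,dt+O(1/n)=\Psi(\alpha)+O(1/n).$$
Theorem 3 now gives both upper bounds.

For attainment, let $z$ be an item determined by $\mathcal X$. The score $I(X_{j-1}=z)$ gives $P(z\in A)\to1$. Every planted law other than $Q_z^-$ gives this event probability at most $1/2$. Hence $\pi_z^-\to1$, and the test $I(z\in A)\min(1,\alpha n/|A|)$ has limiting size $\Psi_0(\alpha)$.

For reversible scores we use the implication
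$$P(z\in W_{\hat\tau}\mid\mathcal X)\to1\quad\Longrightarrow\quad d_{TV}\big(\mathcal L(A\mid\mathcal X),\ \tfrac12(Q_z^-+Q_z^+)\big)\to0.\tag{A.9}$$
To prove it, recall from Step 1 of Appendix A.4 that $\hat\tau$ is asymptotically uniform and independent of its core. So $z$ lies on the shorter side with probability tending to $1/2$. This probability is $1/2+o(1)$ under $Q_z^\pm$, and $1/4+o(1)$ under $Q_x^\pm$ for $x\ne z$. Theorem 3 forces $\pi_z^-+\pi_z^+\to1$, which proves (A.9).

Applying (A.9) to the score $I(z\in\{X_{j-1},X_j\})$, with the optimal test above, gives limiting size $\Psi(\alpha)$. ∎

### Appendix A.6: Proof of Theorem 4

Let $z$ be the item with the largest $Y_i$. It is determined by $\mathcal X$, since it has the largest norm. The variable $n\min_iE_i$ is standard exponential, so $P(Y_z\ge n^{-1/4})\to1$. By lack of memory,
$$E\sum_{i\ne z}\frac{Y_i^2}{Y_z^2}=\frac{n-1}{1+2n\sqrt{\log n}}\to0.$$
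Put $e_n=3\sqrt{\log n}/n$. By Hoeffding's inequality, $\max_{i\ne l}|V_i^TV_l|/p\le e_n$ with probability tending to one. Define
$$\tilde Y_i=Y_iI(i\ne z),\qquad y_i=\frac{\tilde Y_i+n^{-1}\sum_l\tilde Y_l+e_n}{Y_z}.$$
The preceding estimates show that $\|y\|_2\to0$ in probability. We may therefore condition on an unordered sample for which the inner product bound holds and $\|y\|_2=o(1)$.

The function $f(u,v)=\{(1+u)^2+(1+v)^2\}^{1/2}$ is Lipschitz, and $D_{il}=f(Y_i,Y_l)+O(e_n)$ for $i\ne l$. Put $\zeta_i=I(i=z)$ and $\kappa_0=f(Y_z,0)-\sqrt2\ge Y_z/\sqrt2$. Then
$$D_{il}=\sqrt2+\kappa_0(\zeta_i+\zeta_l)+O(\tilde Y_i+\tilde Y_l+e_n),\qquad i\ne l.$$
Substitution in (1) gives $d_{ij}/\kappa_0=|\zeta_i-\zeta_j|+O(y_i+y_j)$. Since the $\zeta_i$ are binary, it follows that, for all $i,j,j'$,
$$|d_{ij}-d_{ij'}|/\kappa_0=|\zeta_j-\zeta_{j'}|+O(y_i+y_j+y_{j'}).\tag{A.10}$$
Thus, in every ordering, the highest score belongs to a consecutive pair containing $z$. So (A.9) applies.

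Let $B$ be a $k$-subset, and let $m_z(B)$ be the size of whichever of $B$ and its complement contains $z$. Minkowski's inequality, (2) and (A.10) give
$$\frac{\sqrt{T(B)}}{\kappa_0}=\frac1{\sqrt{m_z(B)}}+O\Big(\frac{\|y\|_2}{\sqrt{\min(k,n-k)}}\Big).$$
Fix $\eta>0$. For large $n$ and all $k$ with $|k/n-1/2|>\eta$, every split with $z$ on the shorter side has a larger value of $T$ than every split with $z$ on the longer side.

The permutation test with randomly broken ties has exact level $\alpha$ for each $k$. For the values of $k$ just described, it therefore attains the maximum $\omega$ of Appendix A.5 with $x=z$. Letting $n\to\infty$ and then $\eta\to0$, we conclude from (A.9) that its size tends to $\Psi(\alpha)$.

Finally, $p_{\rm perm}$ counts only strictly larger values of $T$, so it never exceeds the p-value with randomly broken ties. This proves the first assertion. ∎
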